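# Association as a shape constraint: minimax rates for a censored conditional quantile with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In kernel estimation from censored and associated data, association serves to control the dependence between different observations. We ask what it implies about the conditional quantile itself. Let a lifetime and its $d$ covariates be jointly associated, with values in $[0,1]$ and with pairwise covariances summing to at most $\lambda\in[1,d]$. We assume bounds on the first and mixed second derivatives of the log-density with respect to a product measure, exponentially decaying serial covariances, and independent censoring times that exceed 1 with probability bounded away from zero. For large $d$ and $\log n\le d^{\vartheta}$, with $\vartheta<1$ fixed, the minimax mean integrated squared error has exact order $\min\{1,\lambda\log d/\log n\}$. Samples of size $e^{o(d)}$ suffice for consistency over this class if and only if $\lambda=o(d)$. Neither monotonicity nor sparsity is assumed. Without association, exponentially many observations are needed even when all the covariances vanish.

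**Keywords:** Associated data, Censored data, Conditional quantile, Curse of dimensionality, Minimax rate.

**AMS Classification:** 62G08, 62N02, 60E15, 62C20

## 1. Introduction

Consider a strictly stationary sequence $\{(\mathbf X_i,T_i),\,i\ge1\}$, where $T_i$ is a lifetime and $\mathbf X_i=(X_i^1,\dots,X_i^d)$ is a vector of covariates. The lifetimes are censored on the right by independent and identically distributed (iid) variables $C_i$ with unknown distribution function (df) $G$. The data are $(Y_i,\delta_i,\mathbf X_i)$, $i\le n$, where $Y_i=\min(T_i,C_i)$ and $\delta_i=\mathbb 1_{\{T_i\le C_i\}}$. For a fixed $p\in(0,1)$, the target is
$$\xi_p(\mathbf x)=\inf\{t:F(t|\mathbf x)\ge p\},$$
where $F(\cdot|\mathbf x)$ is the conditional df of the lifetime.

Kernel estimators of $\xi_p$ under censoring were studied by Dabrowska [6] and Ould Saïd [16] for iid data, and by Liang and de Uña-Álvarez [14] under strong mixing. For associated data, Djelladj and Tatachak [8] obtained an almost sure uniform rate with stochastic term $\sqrt{\log n/(nh_1^d)}$, where $h_1$ is the covariate bandwidth. These results keep $d$ fixed and deteriorate quickly as it grows. The usual remedy is an additional assumption, such as sparsity or additivity (Yang and Tokdar [19]) or a graphical structure (Vandermeulen *et al.* [17]).

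Following Esary *et al.* [9], a family of random variables is *associated* if any two bounded non-decreasing functions of finitely many of them have non-negative covariance. In [8] this property is applied jointly to covariates and lifetimes, in order to bound covariances between distinct times. But it also restricts the law of a single pair $(\mathbf X_1,T_1)$. A trace of this appears in the simulations of [8], where the regression function is chosen increasing so that the data stay associated. How much does association itself tell us about $\xi_p$? In particular, is it already an assumption that reduces the dimension?

We answer in terms of the sum $\lambda$ of the pairwise covariances within one observation. Up to a constant factor, this is the off-diagonal part at lag zero of the coefficient that [8] uses at positive lags. Under the boundedness, smoothness, censoring and serial assumptions of Section 3, and for $1\le\lambda\le d$ and $n\le e^{d/20}$, the minimax error tends to zero as $d\to\infty$ exactly when
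$$\lambda\log(ed/\lambda)=o(\log n).$$
This is not a consequence of monotonicity. Association does force monotone quantiles when the covariates are independent and binary. However, we construct associated laws whose quantile oscillates with a parity multiplied by an arbitrary sign function, and these laws give the lower bound.

The closest results that we know of concern monotone functions. Bshouty and Tamon [2] showed that a monotone Boolean function of $d$ independent bits can be learned to error $\varepsilon$ from $\exp\{O(\varepsilon^{-1}\sqrt d\log d)\}$ examples. Kunsch [13] treated real-valued monotone functions on the cube through Haar expansions. Building on Blum *et al.* [1], he also gave a lower bound whose exponent matches up to logarithms. Harms and Yoshida [11] allowed unknown product designs, and Chandrasekaran *et al.* [4] extended the low-degree method to certain dependent designs.

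We borrow the truncation of an orthogonal expansion from [2, 13], but apply it to the square root of the joint density. Our target need not be monotone, and our design need not be a product or satisfy a mixing condition across coordinates. In exchange we assume smoothness, which the results on monotone functions do not need. Note that an associated law need not even be an increasing image of finitely many independent bits (Kahn [12]). To our knowledge, the minimax risk under association of the response with its covariates has not been studied in growing dimension.

Section 2 defines the estimators, and Section 3 states the assumptions and results. Section 4 describes the monotone and non-monotone models. All proofs are in Section 5.

## 2. Notations and estimators

Put $D=d+1$ and $\mathbf Z=(Z_1,\dots,Z_D)=(\mathbf X,T)=(\mathbf X_1,T_1)$. Let $P$ and $P_X$ be the laws of $\mathbf Z$ and $\mathbf X$, and let $\overline G=1-G$. For a binary vector $w$, $|w|$ is its number of ones. The dependence coefficient of [8] is
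$$\Lambda_{ij}=\sum_{k,l=1}^d Cov(X_i^k,X_j^l)+2\sum_{k=1}^dCov(X_i^k,Y_j)+Cov(Y_i,Y_j).$$
The *total covariance* of one observation is
$$\lambda(P)=\sum_{1\le j<k\le D}Cov(Z_j,Z_k).$$
The error of an estimator $\hat\xi$ is measured by
$$\mathrm{MISE}(\hat\xi)=\mathbb E\int(\hat\xi-\xi_p)^2\,dP_X .$$

Let $G_n$ be the Kaplan–Meier estimator of $G$. Given a kernel $K_d$, a df $H$ and bandwidths $h_1,h_2$, the estimator of [8] is
$$\xi_{p,n}(\mathbf x)=\inf\{t:F_n(t|\mathbf x)\ge p\},\qquad
F_n(t|\mathbf x)=\frac{\sum_i\frac{\delta_i}{\overline G_n(Y_i)}K_d\big(\frac{\mathbf x-\mathbf X_i}{h_1}\big)H\big(\frac{t-Y_i}{h_2}\big)}{\sum_iK_d\big(\frac{\mathbf x-\mathbf X_i}{h_1}\big)},\tag{2.1}$$
with $0/0=0$. We truncate $\xi_{p,n}$ to $[0,1]$.

Our estimator minimizes, over a finite set of functions, a form of the censored check loss of De Backer *et al.* [7]. Proposition 5.2 constructs finite sets $\Xi(\lambda,\varepsilon)$ of functions from $[0,1]^d$ to $[0,1]$. For $j=1,\dots,d$, put
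$$\varepsilon_j=\frac{16\,j\log(eD/j)}{\log n}.$$
Let $\Xi_n$ consist of the constant $1/2$ and the members of all the sets $\Xi(j,\varepsilon_j)$ with $\varepsilon_j\le1$. Define
$$\hat\xi_n\in\arg\min_{\phi\in\Xi_n}\ \frac1n\sum_{i=1}^n\Big\{(1-p)\int_0^{\phi(\mathbf X_i)}\overline G_n(t)\,dt-\min(\phi(\mathbf X_i),Y_i)\Big\}.\tag{2.2}$$

## 3. Assumptions and main results

Fix $L\ge4$, $\beta\in(0,1]$ and $\gamma_0,\gamma>0$. The letter $c$ denotes positive constants that depend only on these numbers and on $p$, and never on $n$, $d$ or $\lambda$. Throughout, $n\ge3$ and $1\le\lambda\le d$.

**A1.** The variables $\{X_i^k,T_i:\ i\ge1,\ k\le d\}$ form an associated family.

**A2.** The law $P$ is carried by $[0,1]^D$ and has the form
$$P(d\mathbf x,dt)=e^{\Phi(\mathbf x,t)}\,\sigma_1(dx_1)\cdots\sigma_d(dx_d)\,dt .$$
Here the $\sigma_k$ are arbitrary probability measures on $[0,1]$. The function $\Phi\in\mathcal C^2([0,1]^D)$ satisfies $|\partial_k\Phi|\le L$ and $\partial_j\partial_k\Phi\le L$ for all $j\ne k$ in $\{1,\dots,D\}$.

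**A3.** $\lambda(P)\le\lambda$.

**A4.** The $C_i$ are non-negative, iid and independent of $\{(\mathbf X_i,T_i)\}$. Their df is continuous and satisfies $\overline G(1)\ge\beta$.

**A5.** $\Lambda_{ij}\le\gamma_0d^2e^{-\gamma|i-j|}$ for $i\ne j$.

Let $\mathcal R(n,d,\lambda)$ be the infimum, over all estimators, of the maximal MISE over the models satisfying **A1**–**A5**.

**3.1. Remark.** Assumption **A2** covers continuous and discrete covariates, and both $\Phi$ and the $\sigma_k$ are unknown. Assumption **A5** is the covariance condition of [8], with a factor allowing for the number of terms in $\Lambda_{ij}$. As for **A3**, we have $Cov(X^k,Y_1)=Cov(X^k,\int_0^T\overline G)$, so association gives
$$\beta\,Cov(X^k,T)\le Cov(X^k,Y_1)\le Cov(X^k,T).$$
Thus $\lambda(P)$ is comparable to the observable quantity $\Lambda_{11}-\sum_kVar(X^k)-Var(Y_1)$.

The first result bounds the error of (2.2), which does not use the value of $\lambda$. The second applies to every estimator.

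**3.2. Theorem.** *Under **A1**–**A5**,*
$$\mathrm{MISE}(\hat\xi_n)\le c\,\frac{\lambda\log(ed/\lambda)}{\log n}.$$

**3.3. Theorem.** *There is a numerical constant $d_0$ such that, for $d\ge d_0$ and $n\le e^{d/20}$,*
$$\mathcal R(n,d,\lambda)\ge c\,\min\Big\{1,\frac{\lambda\log(d/\log n)}{\log n}\Big\}.$$
*This remains true if the sample is known to be iid and uncensored.*

**3.4. Corollary.**

*(i) Fix $\vartheta\in(0,1)$. For $d$ large enough and $\log n\le d^\vartheta$,*
$$\mathcal R(n,d,\lambda)\asymp\min\Big\{1,\frac{\lambda\log d}{\log n}\Big\},$$
*with constants that may also depend on $\vartheta$.*

*(ii) Let $d\to\infty$ with $n\le e^{d/20}$. Then $\mathcal R(n,d,\lambda)\to0$ if and only if $\lambda\log(ed/\lambda)=o(\log n)$. In particular, some sequence $n=e^{o(d)}$ achieves $\mathcal R\to0$ if and only if $\lambda=o(d)$.*

*(iii) If the components of $\mathbf X$ are independent, then **A1**, **A2**, **A4** and **A5** imply*
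$$\mathrm{MISE}(\hat\xi_n)\le c\,\frac{\sqrt d\,\log(ed)}{\log n}.$$

Part (iii) recovers the exponent of Bshouty and Tamon with no monotonicity assumption. For $\lambda=1$, Theorem 3.2 reaches any fixed accuracy with a sample of size polynomial in $d$. The kernel estimator does not.

**3.5. Proposition.** *Put $\tau=p(1-p)/9$. Let the kernel $K_d\ge0$ and the bandwidths $h_1>0$, $0<h_2\le\tau$ be deterministic, and let $H$ be the df of a law on $[-1,1]$. If $\log(2n)\le2\tau^2d$, then $\mathrm{MISE}(\xi_{p,n})\ge\tau^3/4$ for some iid model satisfying **A1**–**A5** with $\lambda=1$.*

**3.6. Remark.** Small covariances are of no use without association. Section 4.1 gives iid models satisfying **A2**–**A5** with $\lambda(P)=0$, over which the minimax error exceeds a constant for all $n\le2^{d-3}$.

**3.7. Remark.** These results concern sample size when $d$ is large. They do not replace the fixed-dimensional rates of [8], and (2.2) is an exhaustive search for which we claim no computational efficiency. Theorem 3.3 uses dependent covariates, so it does not show that Corollary 3.4 (iii) is sharp.

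The models used for the lower bounds have binary covariates, but this is only a convenience. Replace each bit $X^k$ by $(3X^k+U^k)/4$, where the $U^k$ are independent with a smooth density supported in $[0,1]$. Compose $\Phi$ in each covariate with a smooth step that rises from 0 to 1 on $[1/4,3/4]$ with slope at most 3. Association is preserved, covariances do not increase, and **A2** holds with $L=36$. The proofs of the lower bounds are unchanged.

## 4. Description of the models

All our examples use the densities $f_0(t)=\frac32-t$ and $f_1(t)=\frac12+t$ on $[0,1]$. The mixture $(1-\theta)f_0+\theta f_1$ has df $t+(\frac12-\theta)t(1-t)$. Since its density is at most $3/2$, its $p$-quantile $t(\theta)$ satisfies $t(\theta)\ge2p/3$ and $1-t(\theta)\ge2(1-p)/3$. Implicit differentiation gives
$$t'(\theta)\ge\tfrac23\,t(\theta)(1-t(\theta))\ge p(1-p)/4.\tag{4.1}$$

We check **A2** by the following criterion. Suppose that the covariates are binary, and that $P$ has density $\varphi(\mathbf x,t)$ with respect to a product measure as in **A2**. Suppose also that each $\varphi(\mathbf x,\cdot)$ is a positive multiple of a mixture of $f_0$ and $f_1$, and that flipping one covariate multiplies $\varphi$ by a factor in $[1/3,3]$. Then $|\partial_t\log\varphi|\le2$, and the multilinear interpolation of $\log\varphi$ in $\mathbf x$ satisfies **A2** with $L=4$.

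### 4.1. Independent binary covariates

For this design, a monotone link is necessary as well as sufficient.

**4.1. Proposition.** *Let $X^1,\dots,X^d$ be independent non-degenerate Bernoulli variables, and let $T$ be a real random variable. Then $(\mathbf X,T)$ is associated if and only if $\xi_p$ is non-decreasing on $\{0,1\}^d$ for every $p\in(0,1)$.*

To justify Remark 3.6, take independent fair bits and an arbitrary function $\omega:\{0,1\}^{d-2}\to\{0,1\}$. Give $T$ the conditional density $f_b$, where
$$b=x_1+x_2+\omega(x_3,\dots,x_d)\pmod 2.$$
The coordinates of $\mathbf Z$ are pairwise independent. If $n\le2^{d-3}$, each argument of $\omega$ is absent from the sample with probability at least $1/2$. When $\omega$ is chosen uniformly at random, the quantile at such an argument is equally likely to be $t(0)$ or $t(1)$, given the data. So the Bayes risk is at least $(t(1)-t(0))^2/8$.

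### 4.2. Associated laws with oscillating quantiles

Take integers $r\ge3$ and $q\ge6r$, and put $s=r^{-1/2}$. Write $w=(\eta,\zeta)\in\{0,1\}^r\times\{0,1\}^q$. We call the $\eta_k$ *switches* and the $\zeta_k$ *marks*.

Let $\nu$ be the product law with fair switches and with marks of mean $r/q$. Put $\Sigma(w)=|w|-\mathbb E_\nu|w|$, and define
$$\nu_\pm=\frac{e^{\pm s\Sigma}}{M_\pm}\,\nu,\qquad M_\pm=\mathbb E_\nu e^{\pm s\Sigma},\qquad \mu=\frac{\nu_-+\nu+\nu_+}{3}.$$
The laws $\nu_\pm$ are again products. For $\alpha=10^{-3}$ and any function $\omega:\{0,1\}^q\to\{-1,1\}$, set
$$\mu_\omega(w)=\mu(w)+\alpha\,\omega(\zeta)(-1)^{|\eta|}\,\nu(w).\tag{4.2}$$
This is a probability law.

**4.2. Proposition.** *For every $\omega$, the law $\mu_\omega$ is associated and stochastically dominates $\nu_-$.*

**4.3. Remark.** Hide the switch $\eta_1$, take the other coordinates as covariates, and give $T$ the density $f_{\eta_1}$. The conditional probability of $\eta_1=1$ is a number within $s/4$ of $1/2$, plus a term $\pm\alpha\nu(\mathbf x)/(2\mu(\mathbf x))$. We have $\mu\le e^3\nu$ on $\{|\Sigma|\le3\sqrt r\}$, so for large $r$ the second term dominates there. On that region, the side of $p$ on which $\xi_p(\mathbf x)$ lies is decided by the parity of the visible switches times $\omega(\zeta)$.

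## 5. Auxiliary results and proofs

Write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Let $\mathbf Z^{(k)}$ be obtained from $\mathbf Z$ by replacing $Z_k$ with a copy independent of $\mathbf Z$, and let $P^{(k)}$ be its law.

The first lemma combines two known ideas. One is the comparison of an associated vector with a decoupled one (Newman [15], Christofides and Vaggelatou [5]). The other is the control of mutual information by a difference of mean energies (Wolf *et al.* [18]).

**5.1. Lemma.** *If $\mathbf Z$ is associated and satisfies **A2**, then for every $k\le D$,*
$$d_H^2(P,P^{(k)})\le\frac L4\sum_{j\ne k}Cov(Z_j,Z_k).$$

*Proof.* The function $\log(dP/dP^{(k)})$ equals $\Phi$ minus a bounded function of $z_k$ and a bounded function of the other coordinates $\mathbf z_{-k}$. These two functions have the same integrals under $P$ and $P^{(k)}$. Since $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$, we get
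$$4d_H^2(P,P^{(k)})\le\mathbb E\Phi(\mathbf Z)-\mathbb E\Phi(\mathbf Z^{(k)})=\int_0^1Cov\big(\mathbb 1_{\{Z_k>u\}},\,\partial_k\Phi(u,\mathbf Z_{-k})\big)\,du,$$
where $u$ occupies the $k$-th place. By **A2**, the function $L\sum_{j\ne k}z_j-\partial_k\Phi(u,\mathbf z_{-k})$ is non-decreasing. By association, the integrand is therefore at most $L\sum_{j\ne k}Cov(\mathbb 1_{\{Z_k>u\}},Z_j)$. Integrating in $u$ finishes the proof. □

Under **A2** we use the version $f(t|\mathbf x)\propto e^{\Phi(\mathbf x,t)}$ of the conditional density, which is defined on the whole cube. It satisfies
$$e^{-L}\le f(t|\mathbf x)\le e^L,\qquad|\partial_{x_k}F(t|\mathbf x)|\le2L.\tag{5.1}$$
Hence $\xi_p$ is Lipschitz in each coordinate, with constant $L_1=2Le^L$.

**5.2. Proposition.** *For $0<\varepsilon\le1$ there is a finite set $\Xi(\lambda,\varepsilon)$ of functions $[0,1]^d\to[0,1]$, each $L_1$-Lipschitz in every coordinate, such that*
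$$\log\#\Xi(\lambda,\varepsilon)\le(eD/\lambda)^{4\lambda/\varepsilon}$$
*and, for every associated law $P$ satisfying **A2** and **A3**,*
$$\min_{\phi\in\Xi(\lambda,\varepsilon)}\int(\phi-\xi_p)^2dP_X\le c\,\varepsilon .$$

*Proof.* **Step 1: expansion of the root density.** Let $\Pi=P_1\otimes\dots\otimes P_D$ be the product of the marginals of $P$, and let $g=\sqrt{dP/d\Pi}$. Norms are taken in $L^2(\Pi)$, so $\|g\|=1$. Each marginal has an $L$-Lipschitz log-density with respect to its reference measure. Therefore $\log g$ is $L$-Lipschitz in each coordinate.

Let $E_{k,j}$ be the conditional expectation that averages the $k$-th coordinate over dyadic intervals of length $2^{-j}$, for $j\ge0$. The function $\sqrt{dP^{(k)}/d\Pi}$ does not depend on $z_k$. So $\|g-E_{k,0}g\|\le d_H(P,P^{(k)})$, and Lemma 5.1 gives
$$\sum_k\|g-E_{k,0}g\|^2\le L\lambda/2.\tag{5.2}$$
Moreover, $|g-E_{k,j}g|\le(e^{L2^{-j}}-1)g\le e^L2^{-j}g$, whence
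$$\|g-E_{k,j}g\|^2\le e^{2L}4^{-j}.\tag{5.3}$$

Choose an orthonormal basis $e_{k,0}=1,e_{k,1},\dots$ of $L^2(P_k)$, possibly finite, such that the dyadic step functions of each level are spanned by an initial segment. If $e_{k,a}$ first appears at level $J$, then $a\le2^J-1=\sum_{j<J}2^j$.

Expand $g=\sum_{\mathbf a}g_{\mathbf a}e_{\mathbf a}$ in the product basis. Let $|\mathbf a|_0$ be the number of non-zero entries of $\mathbf a$, and $|\mathbf a|_1$ their sum. By (5.2) and (5.3),
$$\sum_{\mathbf a}|\mathbf a|_0\,g_{\mathbf a}^2\le\frac{L\lambda}2,\qquad
\sum_{\mathbf a}|\mathbf a|_1\,g_{\mathbf a}^2\le\sum_k\sum_{j\ge0}2^j\|g-E_{k,j}g\|^2\le2e^{2L}D.$$
Put
$$V=\{\mathbf a\in\mathbb N_0^D:\ |\mathbf a|_0\le\lambda/\varepsilon,\ |\mathbf a|_1\le D/\varepsilon\}.$$
The part $g_V$ of the expansion indexed by $V$ then satisfies $\|g-g_V\|^2\le c\varepsilon$.

For an integer $m\le D/\varepsilon$ and $x=\lambda/D$, we have
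$$\sum_{j\le\lambda/\varepsilon}\binom mj\le x^{-\lambda/\varepsilon}(1+x)^m\le N:=(eD/\lambda)^{\lambda/\varepsilon}.$$
Consequently,
$$\#V\le\sum_{j\le\lambda/\varepsilon}\binom Dj\binom{\lfloor D/\varepsilon\rfloor}j\le N^2 .$$
Note also that $N\ge(eD)^{1/\varepsilon}\ge eD/\varepsilon$.

**Step 2: covering all the marginals at once.** Take $M=2^J$ in $[D/\varepsilon,2D/\varepsilon)$, and cut $[0,1]^D$ into cells of side $1/M$. Let $[P]$ be the array of cell probabilities, and put $E=\prod_kE_{k,J}$.

On each cell, $\log g$ oscillates by at most $L\varepsilon$. So $\bar g=\sqrt{E(g^2)}$ satisfies $\|\bar g-g\|\le c\varepsilon$, and
$$\|\bar g-Eg_V\|=\|E(\bar g-g_V)\|\le c\sqrt\varepsilon.$$
Identify a function that is constant on cells with the array of its values multiplied by $\sqrt{\Pi(\text{cell})}$. This is an isometry into $(\mathbb R^M)^{\otimes D}$, and it sends $\bar g$ to $\sqrt{[P]}$. In the same way, the functions $e_{k,a}$ of level at most $J$ become the first columns of an orthogonal $M\times M$ matrix. Thus $\sqrt{[P]}$ lies within $c\sqrt\varepsilon$ of the set
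$$\{(O_1\otimes\dots\otimes O_D)v:\ O_k\text{ orthogonal},\ \|v\|\le1,\ \operatorname{supp}v\subset V\},$$
which does not depend on $P$.

Approximate each $O_k$ to within $\varepsilon/D$ in operator norm, and $v$ to within $\varepsilon$. By the volume bound, this gives a $2\varepsilon$-net of the set, with logarithmic size at most
$$DM^2\log(3D/\varepsilon)+N^2\log(3/\varepsilon)\le N^4 .$$
Hence the laws under consideration fall into at most $\exp(N^4)$ classes, within each of which $d_H^2([P],[P'])\le c\varepsilon$. Choose one law $P'$ from each class, and let $\Xi(\lambda,\varepsilon)$ be the set of their quantile functions $\xi_p'$.

**Step 3: passage to quantiles.** Let $P$ belong to the class of $P'$. The covariate cells $I$ with $P'_X(I)=0$ have total $P_X$-mass at most $d_H^2([P],[P'])$.

For a covariate cell $I$ charged by both laws, let $d_I$ be the Hellinger distance between the two conditional laws of the discretized lifetime given $\mathbf X\in I$. By (5.1), on $I$ each conditional df differs by at most $2L\varepsilon$ from its average over $I$. Rounding $t$ to the grid changes it by at most $e^L\varepsilon$. Since total variation is at most $d_H$, we obtain
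$$|\xi_p(\mathbf x)-\xi_p'(\mathbf x)|\le e^L\sup_t|F(t|\mathbf x)-F'(t|\mathbf x)|\le c(\varepsilon+d_I),\qquad\mathbf x\in I.$$
The triangle inequality gives
$$\sqrt{P_X(I)}\,d_I\le2\big\|\sqrt{[P](I,\cdot)}-\sqrt{[P'](I,\cdot)}\big\|_2.$$
Therefore $\sum_IP_X(I)d_I^2\le4d_H^2([P],[P'])\le c\varepsilon$, and the claim follows. □

The next two lemmas handle serial dependence and censoring. Any polynomial rate suffices for our purpose.

**5.3. Lemma.** *Assume **A1**, **A2**, **A4**, **A5** and $d\le n$. Let $\Psi$ be a set of functions $[0,1]^D\to[-1,1]$, each $L_1$-Lipschitz in every coordinate, with $\log\#\Psi\le2n^{1/4}$. Then, with $W_i=(\mathbf X_i,Y_i)$,*
$$\mathbb E\max_{\psi\in\Psi}\Big|\frac1n\sum_{i=1}^n\psi(W_i)-\mathbb E\psi(W_1)\Big|\le cn^{-1/8}.$$

*Proof.* We may take $n$ large. The coordinates of the $W_i$ are non-decreasing functions of the associated family formed by the covariates, lifetimes and censoring times. So they are associated.

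We use the following inequality (Bulinski and Shashkin [3, Chapter 1, Theorem 5.3]). If $(U_a)$ is a square-integrable associated vector and $A$, $B$ are Lipschitz functions with partial Lipschitz constants $Lip_a$, then
$$|Cov(A(U),B(U))|\le\sum_{a,b}Lip_a(A)\,Lip_b(B)\,Cov(U_a,U_b).$$
The covariances between the coordinates of $W_i$ and those of $W_j$ sum to $(\Lambda_{ij}+\Lambda_{ji})/2$.

Split $\{1,\dots,n\}$ into residue classes modulo $\lceil\sqrt n\rceil$. By convexity, it suffices to treat the average over one class $I$. Its size $m$ lies in $[\sqrt n/2,2\sqrt n]$. Put $\theta=n^{-1/8}$ and $\bar\psi=\psi-\mathbb E\psi(W_1)$. Removing one factor at a time and using **A5**, we get
$$\Big|\mathbb E\prod_{i\in I}e^{\pm\theta\bar\psi(W_i)}-\prod_{i\in I}\mathbb Ee^{\pm\theta\bar\psi(W_i)}\Big|\le m^2L_1^2e^{2\theta m}\gamma_0d^2e^{-\gamma\sqrt n}\le1 .$$
By Hoeffding's lemma, the first expectation is then at most $2e^{m\theta^2/2}$. Jensen's inequality now yields
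$$\mathbb E\max_{\psi\in\Psi}\Big|\frac1m\sum_{i\in I}\bar\psi(W_i)\Big|\le\frac{\log(4\#\Psi)}{m\theta}+\frac\theta2\le cn^{-1/8}.\qquad\square$$

**5.4. Lemma.** *Under **A1**, **A2**, **A4** and **A5**, if $d\le n$ then $\mathbb E\int_0^1|G_n-G|\,dt\le cn^{-1/32}$.*

*Proof.* Conditionally on the lifetimes, $G_n$ is the Kaplan–Meier estimator for the iid variables $C_i$, censored at fixed times. Put $J(t)=\#\{i\le n:Y_i\ge t\}$. The process
$$\mathcal M(t)=\#\{i\le n:Y_i\le t,\ \delta_i=0\}-\int_0^tJ\,\frac{dG}{\overline G}$$
is a martingale with predictable variation $\int_0^tJ\,dG/\overline G$. On $\{J(t)>0\}$, the representation of Gill [10, Section 3.2] reads
$$G_n(t)-G(t)=\overline G(t)\int_0^t\frac{\overline G_n(u-)}{\overline G(u)}\,\frac{\mathbb 1_{\{J(u)>0\}}}{J(u)}\,d\mathcal M(u).$$
Since $J$ is non-increasing, it follows that, for $t\le1$,
$$\mathbb E(G_n(t)-G(t))^2\le(1+\beta^{-1})\,\mathbb E\frac1{\max(J(t),1)}.$$

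Let $t_n=1-n^{-1/32}$. For $t\le t_n$ we have $J(t)\ge\sum_i(Y_i-t_n)_+$. By (5.1) and **A4**, each summand has mean at least $\beta e^{-L}n^{-1/16}/2$. Lemma 5.3 and Markov's inequality show that the sum is below half its mean with probability at most $cn^{-1/16}$. Hence $\mathbb E|G_n(t)-G(t)|\le cn^{-1/32}$ for $t\le t_n$. The interval $[t_n,1]$ contributes at most $n^{-1/32}$. □

**Proof of Theorem 3.2.** Put $j=\lceil\lambda\rceil$, so that
$$\frac{16\log(eD)}{\log n}\le\varepsilon_j\le c\,\frac{\lambda\log(ed/\lambda)}{\log n}.$$
The MISE is at most 1, so we may assume $\varepsilon_j\le1$. Then $D\le n^{1/16}$, and Proposition 5.2 gives $\log\#\Xi_n\le n^{1/4}+\log D\le2n^{1/4}$.

For $\phi:[0,1]^d\to[0,1]$, define
$$\psi_\phi(\mathbf x,y)=(1-p)\int_0^{\phi(\mathbf x)}\overline G(t)\,dt-\min(\phi(\mathbf x),y),\qquad\mathcal L(\phi)=\mathbb E\psi_\phi(W_1).$$
Since $\mathbb P(Y_1>t|\mathbf X=\mathbf x)=\overline G(t)(1-F(t|\mathbf x))$, we have
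$$\mathcal L(\phi)-\mathcal L(\xi_p)=\int\!\!\int_{\xi_p(\mathbf x)}^{\phi(\mathbf x)}\overline G(t)\,(F(t|\mathbf x)-p)\,dt\,P_X(d\mathbf x).$$
By (5.1) and **A4**, this lies between $\beta e^{-L}/2$ and $e^L/2$ times $\int(\phi-\xi_p)^2dP_X$.

The criterion in (2.2) differs from $n^{-1}\sum_i\psi_\phi(W_i)$ by at most $\int_0^1|G_n-G|\,dt$. The functions $\psi_\phi$, $\phi\in\Xi_n$, satisfy the conditions of Lemma 5.3. Therefore Proposition 5.2 and Lemmas 5.3 and 5.4 give
$$\mathbb E\mathcal L(\hat\xi_n)-\mathcal L(\xi_p)\le c\,(\varepsilon_j+n^{-1/8}+n^{-1/32})\le c\,\varepsilon_j .$$
This proves the theorem. □

**Proof of Proposition 4.1.** Suppose that $(\mathbf X,T)$ is associated. Fix $k$, $t$ and $v\in\{0,1\}^{d-1}$. The event
$$A=\{\mathbf X_{-k}\ge v,\ \mathbf X_{-k}\ne v\}\cup\{\mathbf X_{-k}=v,\ T>t\}$$
is increasing, and its first part is independent of $X^k$. Hence
$$0\le Cov(\mathbb 1_A,X^k)=\mathbb P(\mathbf X_{-k}=v)\,Var(X^k)\,\{F(t|v,x_k=0)-F(t|v,x_k=1)\}.$$
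So $F(t|\cdot)$ is non-increasing, and all the quantiles are non-decreasing.

Conversely, let $U$ be uniform on $(0,1)$ and independent of $\mathbf X$. Then $(\mathbf X,T)$ has the law of $(\mathbf X,\xi_U(\mathbf X))$, which is a non-decreasing function of independent variables. □

**Proof of Proposition 4.2.** It suffices to show that any two increasing sets $A$ and $B$ have non-negative covariance under $\mu_\omega$. We repeatedly use the fact that product laws are associated [9]. Put
$$\kappa=Cov_\nu(\mathbb 1_A,\mathbb 1_B)\ge0,\qquad\Delta_A=\nu_+(A)-\nu_-(A),$$
and define $\Delta_B$ likewise. We have $\nu_-(A)\le\nu(A)\le\nu_+(A)$, and the same for $B$. Conditioning on the mixture component therefore gives
$$Cov_\mu(\mathbb 1_A,\mathbb 1_B)\ge\frac\kappa3+\frac{\Delta_A\Delta_B}9.\tag{5.4}$$
We show that the perturbation $\chi=\mu_\omega-\mu$ changes the covariance by no more than this amount.

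**Step 1: the perturbation sees only boundaries.** An *edge* is a pair of points that differ in exactly one switch. Its two endpoints have the same $\nu$-mass, and we give the edge this mass divided by $r$ as its weight. Let $b(S)$ be the total weight of the boundary edges of $S$, that is, the edges with exactly one endpoint in $S$.

The masses that $\chi$ gives to the two endpoints of an edge cancel. Pairing points along one switch and then averaging over the $r$ switches, we get
$$|\chi(S)|\le\alpha\,b(S)\qquad\text{for every set }S.\tag{5.5}$$

**Step 2: bounds in terms of $\Delta_A$.** We have $Var_\nu\Sigma\le5r/4$, and $e^y\le1+y+y^2$ for $|y|\le1$. So $M_\pm\le e^{5/4}<4$. The function $y\mapsto e^{sy}/M_+-e^{-sy}/M_-$ therefore has derivative at least $s/2$. By association of $\nu$,
$$\Delta_A\ge\frac s2\,Cov_\nu(\mathbb 1_A,\Sigma).$$
For each coordinate $w_k$, monotonicity of $A$ gives
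$$Cov_\nu(\mathbb 1_A,w_k)=\mathbb E_\nu Var_\nu(\mathbb 1_A\,|\,w_{-k}).$$
The sum of these terms over the switches is $rb(A)/2$. Their sum over all coordinates is at least $Var_\nu(\mathbb 1_A)$, by the Efron–Stein inequality.

Choose $A'\in\{A,A^c\}$ with $\nu(A')\le1/2$. As $rs=1/s$, we obtain
$$b(A')=b(A)\le4s\Delta_A,\qquad\nu(A')\le2Var_\nu(\mathbb 1_A)\le4\Delta_A/s.\tag{5.6}$$
Choose $B'\in\{B,B^c\}$ in the same way. The same bounds hold for it.

**Step 3: the boundary of an intersection.** Let $a^+(w)$ be the probability that $w$ lies in $A$ after a uniformly chosen switch is set to 1. Define $a^-(w)$ similarly, with the switch set to 0. Both functions are non-decreasing, and both $\mathbb 1_A-a^-$ and $a^+-\mathbb 1_A$ have $\nu$-mean $b(A)$. The inequalities $Cov_\nu(a^\pm,\mathbb 1_B)\ge0$ can thus be rewritten as
$$\mathbb E_\nu[(\mathbb 1_A-a^-)\mathbb 1_B]\le b(A)\nu(B)+\kappa,\qquad
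\mathbb E_\nu[(a^+-\mathbb 1_A)\mathbb 1_{B^c}]\le b(A)\nu(B^c)+\kappa .$$
An edge meets $B$ exactly when its upper endpoint lies in $B$. It meets $B^c$ exactly when its lower endpoint lies in $B^c$. So the two left-hand sides are the weights of the boundary edges of $A$ that meet $B$ and $B^c$, respectively.

Every boundary edge of $A'\cap B'$ is either a boundary edge of $A$ that meets $B'$, or a boundary edge of $B$ that meets $A'$. Together with (5.6), this gives
$$b(A'\cap B')\le b(A)\nu(B')+b(B)\nu(A')+2\kappa\le32\Delta_A\Delta_B+2\kappa.\tag{5.7}$$

**Step 4: conclusion.** By (5.6),
$$\mu(A')\le\nu(A')+\Delta_A\le5\Delta_A/s,\qquad\mu_\omega(B')\le\mu(B')+\alpha\nu(B')\le6\Delta_B/s.$$
Replacing a set by its complement changes only the sign of a covariance. Hence (5.5)–(5.7) give
$$\begin{aligned}|Cov_{\mu_\omega}(\mathbb 1_A,\mathbb 1_B)-Cov_\mu(\mathbb 1_A,\mathbb 1_B)|
&\le|\chi(A'\cap B')|+|\chi(A')|\,\mu_\omega(B')+|\chi(B')|\,\mu(A')\\
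&\le\alpha\,(2\kappa+76\Delta_A\Delta_B).\end{aligned}$$
Since $2\alpha<1/3$ and $76\alpha<1/9$, association follows from (5.4). Finally,
$$\mu_\omega(A)-\nu_-(A)\ge\Delta_A/3-4\alpha s\Delta_A\ge0,$$
which is the stochastic domination. □

**Proof of Theorem 3.3.** We place the laws (4.2) on a small but recognizable part of the population.

**Step 1: parameters.** Put $q=\lfloor d/2\rfloor$, and let $r$ be the smallest integer $r\ge3$ such that
$$r\log\frac q{2r}\ge\log(2n).\tag{5.8}$$
For large $d$, such an $r$ exists and $r\le q/6$, because $\lfloor q/6\rfloor\log3\ge d/20+\log2$.

If $r>3$, minimality gives first $r-1<\log(2n)$, and then
$$r-1<\frac{\log(2n)}{\log\{q/(2\log(2n))\}}.$$
For large $d$ we have $q/(2\log(2n))\ge d/(7\log n)\ge(d/\log n)^{1/3}$, since $d/\log n\ge20$. Thus
$$r\le\max\Big\{3,\ \frac{c\log n}{\log(d/\log n)}\Big\}.\tag{5.9}$$

Set $\varepsilon=c_0\min(1,\lambda/r)$ and $m=\lceil8\log(1/\varepsilon)\rceil$. Here $c_0\le1/50$ is a numerical constant, small enough that $\varepsilon m^2\le2$ whenever $\varepsilon\le c_0$. As $m=O(\log d)$, we have $m+r+q\le d$ for large $d$.

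**Step 2: the models.** Let $\rho_0$ and $\rho_1$ be the product laws on $u\in\{0,1\}^m$ with coordinate means $1/4$ and $3/4$. Draw $(u,\eta,\zeta)$ from
$$Q_\omega=(1-\varepsilon)\,\rho_0\otimes\nu_-+\varepsilon\,\rho_1\otimes\mu_\omega .$$
The covariates are $u$, $\zeta$ and $\eta_2,\dots,\eta_r$, completed to $d$ coordinates by independent fair bits. The lifetime has conditional density $f_{\eta_1}$. The observations are iid and $G(1)=0$, so **A4** and **A5** hold.

By Proposition 4.2, $Q_\omega$ is a mixture of two stochastically ordered associated laws. Conditioning on the component shows that it is associated. The lifetime can be generated as a non-decreasing function of $\eta_1$ and an independent uniform variable. So **A1** holds.

Take as reference measure the product of $\nu$ and the uniform law on $u$. The density of $Q_\omega$ is a sum of four positive terms, one from $\rho_0\otimes\nu_-$ and three from
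$$\mu_\omega=\tfrac13\nu_-+\tfrac13\nu_++\big(\tfrac13+\alpha\omega(\zeta)(-1)^{|\eta|}\big)\nu.$$
Flipping one coordinate multiplies each term by a factor in $[1/3,3]$. After multiplying by $f_{\eta_1}(t)$ and averaging over $\eta_1$, the criterion of Section 4 gives **A2**.

Since $r\ge3$, the parity term in (4.2) does not affect the law of any two coordinates of $\mathbf Z$. We may therefore compute $\lambda(P)$ with $\mu$ in place of $\mu_\omega$. The law of $\mathbf Z$ is then a mixture of four product laws. So $2\lambda(P)$ is at most the variance of the conditional mean of $\sum_kZ_k$ given the component.

In every component, the marks have mean at most $e^sr/q\le2r/q$. Between components, the log-odds of a switch or a mark differ by at most $2s$. Relative to the component of weight $1-\varepsilon$, the conditional mean of $\sum_kZ_k$ therefore moves by at most
$$\frac m2+\frac{rs}2+4rs\le\frac m2+5\sqrt r.$$
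It follows that
$$\lambda(P)\le\varepsilon\,(m^2/4+25r)\le\tfrac12+\tfrac\lambda2\le\lambda,$$
which is **A3**.

**Step 3: the Bayes risk.** Let the values $\omega(\zeta)$ be independent fair signs. Summing over $\eta_1$ removes the parity term, so the covariate law $P_X$ does not depend on $\omega$. Let $Q^*$ be the covariate law obtained with $\rho_1\otimes\nu$ in place of $Q_\omega$.

The conditional probability of $\eta_1=1$ given $\mathbf X=\mathbf x$ depends on $\omega$ only through its value at the marks of $\mathbf x$. The two possible values of this probability differ by $\varepsilon\alpha Q^*(\mathbf x)/P_X(\mathbf x)$. By (4.1), the two possible values of $\xi_p(\mathbf x)$ differ by at least $c\,\varepsilon\,Q^*(\mathbf x)/P_X(\mathbf x)$. If the vector of marks of $\mathbf x$ does not occur in the sample, these two values remain equally likely given the data.

Let $S=\{\mathbf x:|u|\ge m/2,\ |\zeta|\ge r\}$. Hoeffding's inequality gives
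$$P_X(S)\le e^{-m/8}+\varepsilon\le2\varepsilon.$$
Under $\nu$, the variable $|\zeta|$ is binomial with integer mean $r$, which is therefore a median. So $Q^*(S)\ge1/4$.

For $\mathbf x\in S$, a given observation has the same marks as $\mathbf x$ with probability at most $(2r/q)^r$. By (5.8) this is at most $1/(2n)$. Thus these marks are absent from the sample with probability at least $1/2$. By the Cauchy–Schwarz inequality, the Bayes risk is at least
$$c\,\varepsilon^2\sum_{\mathbf x\in S}\frac{Q^*(\mathbf x)^2}{P_X(\mathbf x)}\ge c\,\varepsilon^2\,\frac{Q^*(S)^2}{P_X(S)}\ge c\,\varepsilon .$$
The definition of $\varepsilon$ and (5.9) complete the proof. □

**Proof of Corollary 3.4.** In (i) we have $\log(d/\log n)\ge(1-\vartheta)\log d$ and $\mathcal R\le1$. So Theorems 3.2 and 3.3 give matching bounds.

In (ii), sufficiency follows from Theorem 3.2. Conversely, if $\mathcal R\to0$, Theorem 3.3 gives $\lambda\log(d/\log n)=o(\log n)$. In particular $\lambda=o(\log n)$, and hence $\lambda\log(e\log n/\lambda)=o(\log n)$. Adding these two relations yields $\lambda\log(ed/\lambda)=o(\log n)$. The last assertion holds because $\lambda\log(ed/\lambda)=o(d)$ is equivalent to $\lambda=o(d)$.

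In (iii), the Cauchy–Schwarz inequality gives $\lambda(P)=Cov(\sum_kX^k,T)\le\sqrt d/4$. Apply Theorem 3.2 with $\lambda=\sqrt d$. □

**Proof of Proposition 3.5.** Take independent fair binary covariates and $G(1)=0$. In model $k$, give $T$ the conditional density $f_{x_k}$. Each of these $d$ iid models satisfies **A1**–**A5**, with $\lambda(P)=1/24$. The df of $f_0$ exceeds $p$ by $p(1-p)/2$ at $t=p$, and $f_0\le3/2$. So $\xi_p(\mathbf x)\le p-3\tau$ when $x_k=0$.

Put $t_*=p-2\tau$ and $t_1=p-\tau$. There is no censoring, so
$$F_n(t_*|\mathbf x)\le\sum_iv_i(\mathbf x)\mathbb 1_{\{T_i\le t_1\}},$$
where the weights $v_i\ge0$ depend only on the covariates and sum to at most 1. In model $k$, the conditional expectation of the right-hand side given the covariates is at most
$$t_1+\frac{t_1(1-t_1)}2\sum_iv_i(\mathbf x)(1-2X_i^k).$$
Let $\mathbf X_0$ be an independent covariate vector. The covariates have the same law in all $d$ models. Averaging over $k$ and using the standard bound for a maximum of Rademacher sums, we get
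$$\begin{aligned}\frac1d\sum_k\mathbb E_k\big[(1-X_0^k)F_n(t_*|\mathbf X_0)\big]
&\le\frac{t_1}2+\frac18\,\mathbb E\max_{1\le i\le n}\Big|\frac1d\sum_k(1-X_0^k)(1-2X_i^k)\Big|\\
&\le\frac{t_1}2+\frac18\sqrt{\frac{2\log(2n)}d}\ \le\ \frac p2-\frac\tau4 .\end{aligned}$$
By Markov's inequality, in some model $k$ the event $\{X_0^k=0,\ F_n(t_*|\mathbf X_0)<p\}$ has probability at least $\tau/4$. On this event, $\xi_{p,n}(\mathbf X_0)\ge t_*\ge\xi_p(\mathbf X_0)+\tau$. Hence the MISE is at least $\tau^3/4$. □
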